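\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Necessary and Sufficient Conditions for Nonovershooting Cooperative Output Regulation of Right-Invertible Linear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
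We study cooperative output regulation without overshoot when the initial conditions are known only to lie in a compact set on which the initial tracking errors have prescribed strict signs. The agents are linear and right invertible, and satisfy the standard conditions for cooperative regulation. Overshoot can be avoided on every such set if and only if no agent has a real nonnegative invariant zero whose output direction agrees with the prescribed signs. One linear time-invariant distributed controller then serves for all the sets, with only its initial state changed. When such zeros are present, we give an exact solvability test for this controller structure. Under observability, a distributed controller with one reset succeeds on each such set whenever any choice of inputs does. Linear controllers can fall short of this by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
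This paper concerns $N$ linear multivariable agents
\begin{equation}\label{sys}
\Sigma_i:\begin{cases}
\dot x_i=A_ix_i+B_iu_i+E_iw\\
y_i=C_{y,i}x_i+D_{y,i}u_i+H_{y,i}w\\
e_i=C_{e,i}x_i+D_{e,i}u_i+H_{e,i}w
\end{cases}
\end{equation}
with known constant matrices. Agent $i$ has state $x_i\in\real^{n_i}$, input $u_i\in\real^{m_i}$, measurement $y_i\in\real^{p_i}$ and tracking error $e_i\in\real^{\rho_i}$. References and disturbances are collected in $w\in\real^q$, which obeys
\begin{equation}\label{exo}
\dot w=Sw .
\end{equation}
Agents $1,\dots,l$ are \emph{informed}. The others are \emph{uninformed}: they have $H_{y,i}=0$ and learn $w$ through a communication network.

Cooperative output regulation asks for a stabilising distributed controller that drives every $e_i$ to zero. Su and Huang solved this problem by state feedback \cite{SH12a} and by measurement feedback \cite{SH12b}. In vehicle platoons and flight formations it also matters from which side the errors approach zero, since passing the reference may cause a collision. One then requires that no component of any $e_i$ changes sign.

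Schmid and Aghbolagh \cite{SA18} addressed this requirement by combining the controller of \cite{SH12b} with the eigenstructure method of \cite{SN10}. Their Theorem~4.1 assumes that each agent has a state feedback, with distinct negative closed-loop eigenvalues, whose response from the given initial state does not overshoot. The observers must be faster than all these eigenvalues. The theorem asserts that overshoot is then avoided for small enough initial estimation errors. The feedback has to be found by a search that may fail, and the size of the tolerated errors is left as an open problem. The assertion also needs a further hypothesis: in Section~\ref{secdi} its assumptions hold, yet arbitrarily small estimation errors cause overshoot.

For a scalar plant at rest, compensators giving a nonovershooting step response were constructed in \cite{DB03}, and a monotonic response is attainable exactly when there is no real nonnegative zero \cite{D03,T25}. Globally monotonic step tracking by multivariable state feedback was characterised in \cite{NTS14}. Later nonovershooting designs treat feedback linearisable plants \cite{S19}, integrator chains \cite{PK22} and leader-following networks of such chains \cite{LPWZ24}. These works start from rest or feed back state information. To our knowledge, no exact solvability condition is available for (\ref{sys}) with measurement feedback and uncertain initial states.

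Two lines of work on constraints are close to ours. Open-loop controllability under conic constraints is decided by tests on real eigenvalues and zeros \cite{B72,HC07}, and our zero condition is of that type. In constrained stabilisation, nonlinear feedback covers the compact subsets of the interior of a \emph{recoverable region} \cite{SSS04}. There the target lies inside the constraint set. Our target is the vertex of an orthant, so estimation errors matter for all time, however small they become.

We add to each controller of \cite{SH12b} a stable autonomous linear system, called a \emph{generator}, whose output enters the control input. Under the assumptions of \cite{SH12b} and right invertibility, we prove the following for compact sets of initial conditions on which the initial errors have prescribed strict signs.
\begin{enumerate}
\item For \emph{any} stabilising feedback and observer gains, Theorem~\ref{thmexact} decides whether generators exist that prevent overshoot on a given set. This yields the exact size of the uncertainty that the augmented controller can tolerate.
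\item Theorem~\ref{thmsemi} shows that \emph{arbitrarily large} uncertainty can be tolerated if and only if no agent has a real zero $\lambda\ge0$ with an output direction agreeing with the prescribed signs. Sufficiency holds with fixed linear time-invariant dynamics, and necessity holds for all inputs.
\item Under observability, Theorem~\ref{thmmax} identifies the sets on which overshoot can be avoided by any means, and handles each of them by resetting the generators once. Theorem~\ref{thmgap} shows that linear controllers cannot do this in general.
\end{enumerate}
No nonovershooting feedback is assumed to exist, and the first two results need no fast observers. Right invertibility is not listed in \cite{SA18}, but it is a standing assumption of the design methods in \cite{SN10,NTS14}. Remark~\ref{remlocal} obtains the local conclusion of \cite{SA18} for the augmented controller without it.

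Several tools are borrowed. The generator plays the part of the prefilter in \cite{DB03}. Integral constraints due to unstable zeros are classical \cite{M91}, and duality was applied to overshoot in a single scalar response in \cite{WH11}. Shielding a plant from the peaking of a fast observer goes back to \cite{EK92}.

Section~\ref{secmath} collects preliminary lemmas, and Section~\ref{secpf} states the problem and the controller. Section~\ref{secps} contains the main results, Section~\ref{secex} gives examples, and Section~\ref{secconc} concludes. The lemmas are proved in the Appendix.

{\bf Notation.} Inequalities, minima and maxima of vectors are componentwise, and $\one$ is the vector of ones. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the induced norm. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. Compact sets are nonempty.

\section{Mathematical Preliminaries}\label{secmath}

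\subsection{Graph theory}
The network is a weighted digraph $\mathcal G$ on $\{0,\dots,N\}$, with node $0$ standing for the exosystem. We have $a_{ij}>0$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. Node $0$ has edges exactly to the informed agents. The Laplacian $\cL$ has off-diagonal entries $-a_{ij}$ and zero row sums. Its principal submatrix for the uninformed agents is denoted by $\cL_{33}$.

\begin{lemma}[\cite{SH12b}]\label{lemgraph}
If $\mathcal G$ has a directed spanning tree rooted at node $0$, then $-\cL_{33}$ is Hurwitz.
\end{lemma}

\subsection{Invariant zeros and the adjoint system}
For the rest of this section we fix a system
\begin{equation}\label{nom}
\dot z=Az+Bv,\qquad e=Cz+Dv,
\end{equation}
with $z\in\real^n$, $v\in\real^m$ and $e\in\real^\rho$. We assume that it is stabilizable and \emph{right invertible}. The latter means that
\[
R(s)=\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}
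\]
has full row rank except at finitely many $s\in\mathbb C$, the \emph{invariant zeros}. The adjoint equations are
\begin{equation}\label{adj}
\dot\varphi=-A^\top\varphi-C^\top\psi,\qquad 0=B^\top\varphi+D^\top\psi .
\end{equation}

\begin{definition}
Let $\Psi$ be the space of real, polynomially bounded solutions $(\varphi,\psi)$ of (\ref{adj}) on $[0,\infty)$. Let $\Psi^+$ consist of its nonzero elements with $\psi(t)\ge0$ for all $t\ge0$. The \emph{recoverable cone} is
\[
\cR=\{z\in\real^n:\ \varphi(0)^\top z>0\ \text{ for all }(\varphi,\psi)\in\Psi^+\}.
\]
A real number $\lambda\ge0$ is an \emph{obstructing zero} if there are real vectors $\varphi_0$ and $\psi_0$ with
\begin{equation}\label{obs}
[\varphi_0^\top\ \ \psi_0^\top]\,R(\lambda)=0,\qquad \psi_0\ge0,\quad\psi_0\ne0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lemadj}
\begin{enumerate}
\item[(i)] Every distributional solution of (\ref{adj}) on $(0,\infty)$ is a finite sum of terms $c\,t^k\ex^{-\lambda t}$, with $\lambda$ an invariant zero. The solutions form a finite-dimensional space.
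\item[(ii)] If $(\varphi,\psi)\in\Psi$ and $\psi\equiv0$, then $\varphi\equiv0$. The set $\cR$ is open.
\item[(iii)] If $z$ and $e$ decay exponentially along a trajectory of (\ref{nom}), then
\begin{equation}\label{moment}
\int_0^\infty\psi^\top e\,dt=\varphi(0)^\top z(0),\qquad(\varphi,\psi)\in\Psi .
\end{equation}
If also $e(t)>0$ for all $t\ge0$, then $z(0)\in\cR$.
\item[(iv)] $\Psi^+$ is nonempty if and only if there is an obstructing zero.
\end{enumerate}
\end{lemma}

Thus $\Psi$ and $\cR$ are determined by the zeros in the closed right half-plane and their (generalised) directions. For one output, every real zero $\lambda\ge0$ is obstructing. For several outputs, a real zero whose directions $\psi_0$ all have mixed signs is not.

\subsection{Sums of decaying exponentials}
Fix $F$ such that $A_F=A+BF$ is Hurwitz, and put $C_F=C+DF$. The zero-state response to $v=Fz+\nu$ is
\[
(\cT\nu)(t)=\int_0^tC_F\ex^{A_F(t-s)}B\nu(s)\,ds+D\nu(t),
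\]
with transfer matrix $T(s)=C_F(sI-A_F)^{-1}B+D$. We call $\alpha>0$ a \emph{slow rate} if $A_F+\alpha I$ is Hurwitz and no invariant zero has real part in $[-\alpha,0)$. Every sufficiently small $\alpha>0$ is a slow rate. Fix one.

Let $X^k$ be the Banach space of continuous $f:[0,\infty)\to\real^k$ for which $f_\infty=\lim_{t\to\infty}\ex^{\alpha t}f(t)$ exists, with norm $\|f\|_\alpha=\sup_t\ex^{\alpha t}|f(t)|$. Since $A_F+\alpha I$ is Hurwitz, $\cT:X^m\to X^\rho$ is bounded, and dominated convergence gives
\begin{equation}\label{limit}
(\cT\nu)_\infty=T(-\alpha)\nu_\infty .
\end{equation}
Let $\cP$ be the space of all finite sums
\begin{equation}\label{sums}
\nu(t)=\sum_{k=1}^r c_k\ex^{-k\alpha t},\qquad c_k\in\real^m,
\end{equation}
and let $\cP_0=\{\nu\in\cP:\nu(0)=0\}$.

\begin{lemma}\label{lemann}
Every bounded linear functional $\Lambda$ on $X^\rho$ that vanishes on $\cT\cP_0$ has the form
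\begin{equation}\label{funct}
\Lambda(f)=a^\top f(0)+\int_0^\infty\psi^\top f\,dt
\end{equation}
with $a\in\real^\rho$ and $(\varphi,\psi)\in\Psi$.
\end{lemma}

The next lemma is our main tool. The function $g$ in it need not be a response of the system, which lets us apply it to the lower envelope of a family of responses.

\begin{lemma}\label{lempos}
Let $g\in X^\rho$ and $\nu_0\in\real^m$ satisfy $g(0)+D\nu_0>0$. Suppose that $\int_0^\infty\psi^\top g\,dt>0$ for all $(\varphi,\psi)\in\Psi^+$. Then there are $c>0$ and $\nu\in\cP$ with $\nu(0)=\nu_0$ such that
\[
g(t)+(\cT\nu)(t)\ge c\,\ex^{-\alpha t}\one,\qquad t\ge0 .
\]
\end{lemma}

\section{Problem Formulation}\label{secpf}
We use the following assumptions. The first six are those of \cite{SH12b,SA18}. The last replaces the two assumptions of \cite{SA18} on the existence of a nonovershooting feedback.
\begin{itemize}
\item[(A.1)] Every eigenvalue of $S$ has nonnegative real part.
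\item[(A.2)] Each $(A_i,B_i)$ is stabilizable.
\item[(A.3)] For each $i$ we are given $\Pi_i$ and $\Gamma_i$ with
\begin{align*}
\Pi_iS&=A_i\Pi_i+B_i\Gamma_i+E_i,\\
0&=C_{e,i}\Pi_i+D_{e,i}\Gamma_i+H_{e,i}.
\end{align*}
\item[(A.4)] For $i\le l$, the pair $\left([C_{y,i}\ H_{y,i}],\left[\begin{smallmatrix}A_i&E_i\\0&S\end{smallmatrix}\right]\right)$ is detectable.
\item[(A.5)] For $i>l$, the pair $(C_{y,i},A_i)$ is detectable.
\item[(A.6)] $\mathcal G$ has a directed spanning tree rooted at node $0$.
\item[(A.7)] Each $(A_i,B_i,C_{e,i},D_{e,i})$ is right invertible.
\end{itemize}

A sign is prescribed for each error component. After multiplying rows of $[C_{e,i}\ D_{e,i}\ H_{e,i}]$ by $-1$, we take all these signs to be positive. By (A.3), the variables $z_i=x_i-\Pi_iw$ and $v_i=u_i-\Gamma_iw$ satisfy the \emph{nominal system}
\begin{equation}\label{nomi}
\dot z_i=A_iz_i+B_iv_i,\qquad e_i=C_{e,i}z_i+D_{e,i}v_i .
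\end{equation}
We write $\Psi_i$, $\Psi_i^+$, $\cR_i$ and $\cT_i$ for the objects of Section~\ref{secmath} attached to (\ref{nomi}). The zeros of an agent are those of (\ref{nomi}). Which of them are obstructing depends on the prescribed signs.

\begin{definition}\label{defno}
A response of (\ref{sys})--(\ref{exo}) to piecewise continuous inputs is \emph{nonovershooting} if, for every $i$, the signals $z_i$ and $e_i$ decay exponentially and $e_i(t)>0$ for all $t\ge0$.
\end{definition}

\begin{problem}\label{prob}
Given a compact set $\cK$ of initial conditions, find a linear distributed measurement feedback controller such that
\begin{enumerate}
\item[(i)] for $w=0$, the closed loop has a Hurwitz matrix;
\item[(ii)] all errors $e_i$ tend to zero from every initial condition;
\item[(iii)] the response from every point of $\cK$ is nonovershooting.
\end{enumerate}
\end{problem}

\subsection{Distributed measurement feedback with generators}
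We use the control laws
\begin{align}
u_i&=F_i\xi_i+G_i\eta_i+\nu_i,\qquad G_i=\Gamma_i-F_i\Pi_i,\label{law}\\
\nu_i&=J_i\omega_i,\qquad\dot\omega_i=\Omega_i\omega_i,\qquad\Omega_i\text{ Hurwitz}.\label{gen}
\end{align}
The generator (\ref{gen}), including its initial state, is chosen by the designer. The estimates come from the observers of \cite{SH12b}. With $\tilde y_i=C_{y,i}\xi_i+D_{y,i}u_i+H_{y,i}\eta_i-y_i$, these are
\begin{equation}\label{observer}
\begin{aligned}
\dot\xi_i&=A_i\xi_i+B_iu_i+E_i\eta_i+L_{1,i}\tilde y_i,\\
\dot\eta_i&=S\eta_i+\begin{cases}L_{2,i}\tilde y_i,&i\le l,\\ \gamma\sum_{j=1}^Na_{ij}(\eta_j-\eta_i),&i>l.\end{cases}
\end{aligned}
\end{equation}
Setting $\nu_i=0$ gives the controller of \cite{SH12b,SA18}.

Let $\varepsilon$ collect all the errors $\xi_i-x_i$ and $\eta_i-w$. Whatever the inputs, $\dot\varepsilon=A_\varepsilon\varepsilon$ for a constant matrix $A_\varepsilon$. List first the errors of the informed agents, then the remaining $\eta_i-w$, and then the remaining $\xi_i-x_i$. In this order $A_\varepsilon$ is block triangular, with diagonal blocks
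\begin{equation}\label{blocks}
\begin{gathered}
\begin{bmatrix}A_i&E_i\\0&S\end{bmatrix}+\begin{bmatrix}L_{1,i}\\L_{2,i}\end{bmatrix}[C_{y,i}\ \ H_{y,i}]\quad(i\le l),\\
I\otimes S-\gamma\cL_{33}\otimes I,\qquad A_i+L_{1,i}C_{y,i}\quad(i>l).
\end{gathered}
\end{equation}
The gains are \emph{stabilising} if $A_\varepsilon$ and all $A_i+B_iF_i$ are Hurwitz. Such gains exist by (A.2), (A.4)--(A.6) and Lemma~\ref{lemgraph}. Under (\ref{law}),
\begin{equation}\label{vi}
v_i=F_iz_i+W_i\varepsilon+\nu_i,
\end{equation}
where $W_i\varepsilon=F_i(\xi_i-x_i)+G_i(\eta_i-w)$. For stabilising gains, $(z,\varepsilon,\omega)$ therefore obeys a Hurwitz block triangular system. Hence parts (i) and (ii) of Problem~\ref{prob} hold for all generators.

The following standard estimate is needed only for Theorem~\ref{thmmax}.

\begin{lemma}\label{lemfast}
Assume (A.6), and that the pairs in (A.4) and (A.5) are observable. For all $\alpha,\tau,\delta>0$, the gains in (\ref{observer}) can be chosen so that $A_\varepsilon+\alpha I$ is Hurwitz and $\|\ex^{A_\varepsilon t}\|\le\delta\ex^{-\alpha t}$ for $t\ge\tau$.
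\end{lemma}

\subsection{Admissible sets of initial conditions}
An initial condition is a vector $\chi=(x(0),w(0),\xi(0),\eta(0))$. A set $\cK$ of such vectors can describe uncertain plant and exosystem states, uncertain initial estimates, or both.

\begin{definition}\label{defadm}
A set $\cK$ is \emph{admissible} if there are vectors $\nu_{i,0}$ such that the inputs $u_i(0)=F_i\xi_i(0)+G_i\eta_i(0)+\nu_{i,0}$ give $e_i(0)>0$ for all $i$ and all $\chi\in\cK$.
\end{definition}

This is the sign requirement at $t=0$. When every $D_{e,i}=0$, it says only that the initial errors have the prescribed signs, and it places no restriction on the initial estimates.

\section{Problem Solution}\label{secps}
Fix stabilising gains. Choose $\alpha$ to be a slow rate for every agent, with $A_\varepsilon+\alpha I$ Hurwitz. By (\ref{nomi}) and (\ref{vi}),
\begin{equation}\label{split}
e_i(t)=M_i(t)\chi+(\cT_i\nu_i)(t),
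\end{equation}
where $M_i(t)\chi$ is the error without generators. The matrix $M_i$ is continuous and $\ex^{\alpha t}M_i(t)\to0$. Note that $\nu_i$ affects the error of no other agent. For compact $\cK$, define the lower envelope
\[
g_i(t)=\min_{\chi\in\cK}M_i(t)\chi .
\]
It is continuous and belongs to $X^{\rho_i}$.

\subsection{An exact test for given gains}
\begin{theorem}\label{thmexact}
Assume (A.1)--(A.7), fix any stabilising gains, and let $\cK$ be compact. There are generators for which (\ref{law})--(\ref{observer}) solves Problem~\ref{prob} if and only if $\cK$ is admissible and, for every $i$,
\begin{equation}\label{test}
\int_0^\infty\psi^\top g_i\,dt>0\qquad\text{for all }(\varphi,\psi)\in\Psi_i^+ .
\end{equation}
In that case each $\nu_i$ may be taken of the form (\ref{sums}).
\end{theorem}
\begin{IEEEproof}
The minimum defining each component of $g_i(t)$ is attained. By (\ref{split}), part (iii) of Problem~\ref{prob} is therefore equivalent to
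\begin{equation}\label{env}
g_i(t)+(\cT_i\nu_i)(t)>0\qquad\text{for all }t\ge0\text{ and all }i .
\end{equation}
Suppose (\ref{env}) holds. At $t=0$ it gives admissibility, with $\nu_{i,0}=\nu_i(0)$. Let $(\varphi,\psi)\in\Psi_i^+$. Then $\psi\not\equiv0$ by Lemma~\ref{lemadj}(ii), and $\int_0^\infty\psi^\top\cT_i\nu_i\,dt=0$ by (\ref{moment}) with zero initial state. Multiplying (\ref{env}) by $\psi^\top$ and integrating gives (\ref{test}).

Conversely, admissibility means that $g_i(0)+D_{e,i}\nu_{i,0}>0$. With (\ref{test}), Lemma~\ref{lempos} supplies a signal $\nu_i$ of the form (\ref{sums}) that satisfies (\ref{env}). It is produced by $\Omega_i=-\alpha\operatorname{diag}(1,\dots,r)$, $J_i=[c_1\ \cdots\ c_r]$ and $\omega_i(0)=\one$.
\end{IEEEproof}

For a given order $r$, the inequalities (\ref{env}) are linear in $c_1,\dots,c_r$. The design is thus a separate convex feasibility problem for each agent. We next answer, for the augmented controller, the question of \cite{SA18} on the size of the tolerated uncertainty.

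\begin{corollary}\label{corrad}
Assume (A.1)--(A.7) and fix stabilising gains. Let $\bar\chi$ be an admissible point, with nominal initial states $\bar z_i$. If $\bar z_i\notin\cR_i$ for some $i$, then no inputs give a nonovershooting response from $\bar\chi$. Otherwise, let $\cB$ be compact with $0\in\cB$, put $h_i(t)=\max_{b\in\cB}(-M_i(t)b)$, and define
\[
\theta_i=\max_{(\varphi,\psi)\in\Psi_i^+}\frac{\int_0^\infty\psi^\top h_i\,dt}{\varphi(0)^\top\bar z_i},
\]
with $\theta_i=0$ if $\Psi_i^+$ is empty. For $r>0$, generators solving Problem~\ref{prob} on $\bar\chi+r\cB$ exist if and only if this set is admissible and $r\max_i\theta_i<1$. Both conditions hold for all small $r$.
\end{corollary}
\begin{IEEEproof}
The first claim is Lemma~\ref{lemadj}(iii). The maximum defining $\theta_i$ is attained, because the quotient is invariant under positive scaling and the unit vectors of $\Psi_i^+$ form a compact set. We have $g_i=M_i\bar\chi-rh_i$, and $\int_0^\infty\psi^\top M_i\bar\chi\,dt=\varphi(0)^\top\bar z_i$ by (\ref{moment}). So (\ref{test}) reads $r\theta_i<1$. Admissibility for small $r$ follows by continuity.
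\end{IEEEproof}

\subsection{Arbitrarily large uncertainty}
\begin{theorem}\label{thmsemi}
Assume (A.1)--(A.7) and fix any stabilising gains. The following are equivalent.
\begin{enumerate}
\item[(i)] No agent has an obstructing zero.
\item[(ii)] There are fixed matrices $\Omega_i$ and $J_i$ such that, for every admissible compact set $\cK$, the controller (\ref{law})--(\ref{observer}) solves Problem~\ref{prob} for a suitable choice of the $\omega_i(0)$.
\item[(iii)] From every admissible point, some inputs give a nonovershooting response.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Assume (i). Fix an agent and drop its index. We first construct a generator output $\nu^*$, independent of $\cK$, whose zero-state response is positive for all $t>0$.

By right invertibility, $T(s)$ has full row rank as a rational matrix. Hence there are a real polynomial vector $b(s)$ and a real monic polynomial $d(s)$ with $T(s)b(s)=d(s)\one$. Put $k=1+\deg d$, and let $\phi$ be the function with Laplace transform $d(s)/(s+2\alpha)^k$. Then $\phi(0)=1$ and $\phi\in X^1$. The set $\Psi^+$ is empty by Lemma~\ref{lemadj}(iv). So Lemma~\ref{lempos} gives $\nu\in\cP_0$ and $c>0$ with
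\[
f:=\phi\one+\cT\nu\ge c\,\ex^{-\alpha t}\one .
\]
Let $\nu^*$ have the Laplace transform
\[
\hat\nu^*(s)=\frac1{(s+2\alpha)^r}\left(\frac{b(s)}{(s+2\alpha)^k}+\hat\nu(s)\right),
\]
where $r\ge1$ is so large that $s\hat\nu^*(s)\to0$ as $s\to\infty$. This transform is strictly proper with negative real poles, so $\nu^*$ is a generator output, and $\nu^*(0)=0$. Also $T\hat\nu^*=\hat f/(s+2\alpha)^r$. Thus $\cT\nu^*$ is the convolution of $f$ with $t^{r-1}\ex^{-2\alpha t}/(r-1)!$, and
\begin{equation}\label{push}
\begin{gathered}
(\cT\nu^*)(t)\ge c\,\beta(t)\,\ex^{-\alpha t}\one,\\
\beta(t)=\int_0^t\frac{s^{r-1}\ex^{-\alpha s}}{(r-1)!}\,ds .
\end{gathered}
\end{equation}
The function $\beta$ is increasing, and positive for $t>0$. Choose $\Omega$ and $J$ so that suitable initial states produce all the signals
\begin{equation}\label{family}
\nu_0\ex^{-\alpha t}+\kappa\nu^*(t),\qquad\nu_0\in\real^m,\quad\kappa\in\real .
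\end{equation}

Now let $\cK$ be admissible and compact, with $\nu_0$ as in Definition~\ref{defadm}. The function $\tilde g=g+\cT(\nu_0\ex^{-\alpha t})$ lies in $X^\rho$ and is positive on some interval $[0,\tau]$ with $\tau>0$. By (\ref{push}), we have $\tilde g+\kappa\cT\nu^*>0$ on $[0,\infty)$ whenever
\begin{equation}\label{kappa}
\kappa>\|\tilde g\|_\alpha/(c\,\beta(\tau)).
\end{equation}
This is (\ref{env}), so (ii) holds.

Clearly (ii) implies (iii). Finally, suppose that agent $i$ has an obstructing zero $\lambda$, with $\varphi_0,\psi_0$ as in (\ref{obs}). Take a real $s>\lambda$ that is not a zero of any agent. By (A.7), for each $j$ there are real $\bar z_j,\bar v_j$ with
\[
A_j\bar z_j+B_j\bar v_j=s\bar z_j,\qquad C_{e,j}\bar z_j+D_{e,j}\bar v_j=\one .
\]
The point with $x_j(0)=\bar z_j$ and $w(0)=0$, $\xi(0)=0$, $\eta(0)=0$ is admissible, with $\nu_{j,0}=\bar v_j$. Multiplying (\ref{obs}) on the right by the column $(\bar z_i,\bar v_i)$ gives
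\[
(s-\lambda)\varphi_0^\top\bar z_i=-\psi_0^\top\one<0 .
\]
As $\ex^{-\lambda t}(\varphi_0,\psi_0)\in\Psi_i^+$, we get $\bar z_i\notin\cR_i$. By Lemma~\ref{lemadj}(iii), statement (iii) fails.
\end{IEEEproof}

Condition (i) holds for all minimum-phase agents, and it allows any number of nonreal unstable zeros. A large $\kappa$ in (\ref{family}) may cause a large excursion of the error on the permitted side. For minimum-phase agents, a generator tailored to $\cK$ keeps the excursion close to the spread $\Delta_i(t)=\max_{\chi\in\cK}M_i(t)\chi-g_i(t)$. By (\ref{split}), no generator can alter this spread, so every solution has $\max_{\chi\in\cK}e_i(t)>\Delta_i(t)$.

\begin{corollary}
Assume (A.1)--(A.7), fix stabilising gains, and let $\cK$ be admissible and compact. Suppose that $D_{e,i}=0$ and that all zeros of agent $i$ have negative real parts. For every $\delta>0$ there is a generator such that, for all $\chi\in\cK$ and $t\ge0$,
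\[
0<e_i(t)\le\Delta_i(t)+(g_i(0)+\delta\one)\ex^{-\alpha t}.
\]
\end{corollary}
\begin{IEEEproof}
We may assume $\delta\one<g_i(0)$. The function $f=g_i(0)\ex^{-\alpha t}-g_i$ vanishes at $t=0$, and $\Psi_i=\{0\}$. By Lemma~\ref{lemann} and the Hahn--Banach theorem, some $\nu_i\in\cP_0$ has $\|\cT_i\nu_i-f\|_\alpha\le\delta$. Both bounds now follow from
\[
e_i=(M_i\chi-g_i)+g_i(0)\ex^{-\alpha t}+(\cT_i\nu_i-f).
\]
\end{IEEEproof}

\subsection{The largest attainable region}
When obstructing zeros are present, a signal $\nu_i$ fixed in advance may be inadequate. We therefore let each agent select it from its estimates. The observers (\ref{observer}) run from $t=0$, and the \emph{reset controller} applies
\begin{equation}\label{reset}
\begin{gathered}
u_i(t)=F_i\xi_i(0)+G_i\eta_i(0)+\nu_{i,0},\quad 0\le t<\tau,\\
\omega_i(\tau)=\Phi_i\big(\xi_i(\tau)-\Pi_i\eta_i(\tau)\big),
\end{gathered}
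\end{equation}
followed by (\ref{law})--(\ref{gen}) for $t\ge\tau$. Here $\nu_{i,0}$ is as in Definition~\ref{defadm}. For stabilising gains, the loop in force from time $\tau$ has properties (i) and (ii) of Problem~\ref{prob}.

\begin{theorem}\label{thmmax}
Assume (A.1)--(A.7), with the pairs in (A.4) and (A.5) observable. Fix $F_i$ such that each $A_i+B_iF_i$ is Hurwitz, and let $\cK$ be admissible and compact. The following are equivalent.
\begin{enumerate}
\item[(i)] From each $\chi\in\cK$, some inputs, which may depend on $\chi$ in any way, give a nonovershooting response.
\item[(ii)] $x_i(0)-\Pi_iw(0)\in\cR_i$ for all $\chi\in\cK$ and all $i$.
\item[(iii)] For every sufficiently small $\tau>0$ there are stabilising observer gains, generators, and maps $\Phi_i$ with finitely many values, for which the reset controller gives a nonovershooting response from every $\chi\in\cK$.
\end{enumerate}
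\end{theorem}
\begin{IEEEproof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lemadj}(iii). Assume (ii), and let $\alpha$ be a slow rate for every agent.

Under the constant inputs in (\ref{reset}), $z_i(t)$ and $e_i(t)$ are continuous in $(t,\chi)$ and do not depend on the observer gains. The sets $\cR_i$ are open and $\cK$ is compact. So for small $\tau$ these inputs keep $e_i>0$ on $[0,\tau]$ for all $\chi\in\cK$, and the compact set $Q_i=\{z_i(\tau):\chi\in\cK\}$ lies in $\cR_i$. Fix such a $\tau$.

Consider one agent and drop its index. For each $\zeta\in Q$ there is a $v$ with $C\zeta+Dv>0$, namely the left limit of $v(t)$ at $\tau$ along a trajectory reaching $\zeta$. Lemma~\ref{lempos} applies to $g(t)=C_F\ex^{A_Ft}\zeta$ and $\nu_0=v-F\zeta$, because (\ref{moment}) gives $\int_0^\infty\psi^\top g\,dt=\varphi(0)^\top\zeta>0$ on $\Psi^+$. Since $A_F+\alpha I$ is Hurwitz, the resulting bound persists, with half the constant, for initial states near $\zeta$.

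By compactness there are $c>0$ and finitely many $\zeta_k\in Q$, $\delta_k>0$ and $\nu^k\in\cP$ with two properties. The balls $|z-\zeta_k|<\delta_k$ cover $Q$, and
\begin{equation}\label{cover}
C_F\ex^{A_Ft}z+(\cT\nu^k)(t)\ge c\,\ex^{-\alpha t}\one
\end{equation}
whenever $t\ge0$ and $|z-\zeta_k|<3\delta_k$. One generator produces all the $\nu^k$ from different initial states. Let $\Phi(\hat z)$ be the state that produces $\nu^k$, where $k$ is the least index minimising $|\hat z-\zeta_k|/\delta_k$.

None of these choices, nor the matrix $W$, depends on the observer gains. Put $\hat z=\xi(\tau)-\Pi\eta(\tau)$ and $\varepsilon^\tau(t)=\varepsilon(\tau+t)$. The difference $\hat z-z(\tau)$ is a fixed linear function of $\varepsilon(\tau)$, and $\varepsilon(0)$ is bounded on $\cK$. By Lemma~\ref{lemfast} we can thus arrange, for all agents and all $\chi\in\cK$, that
\[
|\hat z-z(\tau)|\le\min_k\delta_k,\qquad\|\cT W\varepsilon^\tau\|_\alpha\le c/2 .
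\]
Some index $j$ has $|z(\tau)-\zeta_j|<\delta_j$, and so $|\hat z-\zeta_j|<2\delta_j$. The selected index $k$ then has $|\hat z-\zeta_k|<2\delta_k$, whence $|z(\tau)-\zeta_k|<3\delta_k$. By (\ref{vi}) and (\ref{cover}),
\begin{align*}
e(\tau+t)&=C_F\ex^{A_Ft}z(\tau)+(\cT\nu^k)(t)+(\cT W\varepsilon^\tau)(t)\\
&\ge\tfrac c2\,\ex^{-\alpha t}\one .
\end{align*}
Exponential decay holds because the gains are stabilising.
\end{IEEEproof}

The maps $\Phi_i$ are nonlinear, and this cannot be avoided. Call a controller \emph{affine} if each $e_i(t)$ is an affine function of $\chi$. This covers every linear dynamic feedback with an added feedforward signal, even if it is time-varying and uses the full state.

\begin{theorem}\label{thmgap}
For every integer $d\ge1$ there is a system satisfying the assumptions of Theorem~\ref{thmmax}, with admissible compact convex sets $\cK_r=\bar\chi+r\cB$, $r>0$, that have the following properties. A reset controller gives nonovershooting responses on $\cK_r$ for each $r<1$. An affine controller can do so only if $r<1/(2d)$.
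\end{theorem}
\begin{IEEEproof}
Let $\beta_1,\dots,\beta_d>0$ be rationally independent. Put $\lambda_0=1$ and $\lambda_k=1+\mathrm i\beta_k$. Take one informed agent with state $x=(e,\zeta_0,\zeta_1,\dots,\zeta_d)\in\real^2\times\mathbb C^d$ and dynamics
\[
\dot e=u,\qquad\dot\zeta_k=\lambda_k\zeta_k-e,\qquad k=0,\dots,d .
\]
Let $S=0$, $y=(x,w)$, $\Pi=0$ and $\Gamma=0$. The agent is controllable and right invertible, and all the assumptions hold.

In (\ref{adj}), the $e$-component of $\varphi$ vanishes. The solutions are therefore given by
\[
\varphi(t)^\top x=\re\sum_{k=0}^db_k\ex^{-\lambda_kt}\zeta_k,\quad\psi(t)=\re\sum_{k=0}^db_k\ex^{-\lambda_kt},
\]
with $b_0\in\real$ and $b_1,\dots,b_d\in\mathbb C$. By Kronecker's density theorem, $\psi\ge0$ if and only if $b_0\ge\sum_{k\ge1}|b_k|$, where bars denote moduli. Hence $\cR=\{\zeta_0>\max_{k\ge1}|\zeta_k|\}$.

Let $\cK_r$ be given by $e(0)=\zeta_0(0)=1$ and $|\zeta_k(0)|\le r$ for $k\ge1$, with $w$, $\xi$ and $\eta$ starting at zero. Theorem~\ref{thmmax} gives the first claim.

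Suppose an affine controller succeeds on $\cK_r$. On this set,
\[
e(t)=f_0(t)+\sum_{k=1}^d\big(f_k(t)\re\zeta_k(0)+\tilde f_k(t)\im\zeta_k(0)\big).
\]
Positivity gives $f_0>r\sum_{k\ge1}(f_k^2+\tilde f_k^2)^{1/2}$. By (\ref{moment}), $\zeta_k(0)=\int_0^\infty\ex^{-\lambda_kt}e(t)\,dt$ throughout $\cK_r$. Comparing coefficients gives $\int_0^\infty\ex^{-t}f_0\,dt=1$ and, for $k\ge1$,
\[
\int_0^\infty\ex^{-t}\big(f_k\cos\beta_kt-\tilde f_k\sin\beta_kt\big)\,dt=2 .
\]
The bracket is at most $(f_k^2+\tilde f_k^2)^{1/2}$. Summing over $k$ yields $2dr<1$.
\end{IEEEproof}

\begin{remark}\label{remlocal}
Under the hypotheses of \cite{SA18}, with nonzero initial errors, a generator secures the local conclusion claimed there even without (A.7). Those hypotheses provide gains $F_i^o$ such that $A_i+B_iF_i^o$ has distinct eigenvalues in $[\lambda_0,0)$, and the resulting nominal trajectory $\tilde z_i$ from $z_i(0)$ has output $\tilde e_i>0$. They also make $A_\varepsilon-\lambda_0I$ Hurwitz. Each component of $\tilde e_i$ is a positive sum of real exponentials, so $\tilde e_i\ge c\,\ex^{\lambda_0t}\one$ for some $c>0$. Choose $F_i$ to place the controllable eigenvalues strictly to the left of $\lambda_0$, and let $\nu_i=(F_i^o-F_i)\tilde z_i$. Then $e_i-\tilde e_i=\cT_iW_i\varepsilon$, which is bounded by a constant times $|\varepsilon(0)|\ex^{\lambda_0t}$. Hence $e_i>0$ for all small $\varepsilon(0)$.
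\end{remark}

\begin{remark}
Generators and resets need no additional communication. In Theorem~\ref{thmsemi}, agent $i$ computes $\Omega_i$ and $J_i$ from its own nominal model, $F_i$ and $\alpha$. Given these, the network and the set $\cK$ affect only $\nu_{i,0}$ and the threshold (\ref{kappa}), and any larger $\kappa$ also works. Theorem~\ref{thmexact} requires the envelope $g_i$, which depends on the observers of other agents.
\end{remark}

\section{Examples}\label{secex}

\subsection{Double integrators}\label{secdi}
Consider one agent with $\dot x_1=x_2$, $\dot x_2=u$, $e=x_1-w$, $y=(x,w)$ and $S=0$. Take $F=[-2\ \ {-3}]$, so that $G=2$ and the closed-loop eigenvalues are $-1$ and $-2$. Choose observer gains giving $A_\varepsilon=\operatorname{diag}(-4,-5,-3)$. From $x(0)=(1,-2)$ and $w(0)=0$, the nominal error is $\ex^{-2t}$. All hypotheses of \cite[Theorem~4.1]{SA18} hold.

Now let $\xi(0)=x(0)$ and $\eta(0)=-\epsilon$. Without a generator, $\ddot e+3\dot e+2e=-2\epsilon\ex^{-3t}$, so
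\[
e(t)=\ex^{-2t}-\epsilon\,\ex^{-t}(1-\ex^{-t})^2 .
\]
This changes sign for every $\epsilon>0$. The estimation error excites a slow mode that is absent from the nominal response, an effect omitted in \cite[Lemma~2.3(ii)]{SA18}.

The second-order generator with output
\[
\nu(t)=\tfrac\kappa4\big(3\ex^{-t/2}-\ex^{-3t/2}\big)
\]
adds $\kappa\ex^{-t/2}(1-\ex^{-t/2})^2$ to the error. As $1-\ex^{-t}\le2(1-\ex^{-t/2})$, we get $e(t)\ge\ex^{-2t}$ for all $|\epsilon|\le\kappa/4$. By the argument leading to (\ref{kappa}), this generator also serves any network of agents with the same nominal system and gain $F$, on any admissible compact set. It suffices that $A_\varepsilon+\frac12I$ is Hurwitz and $\kappa$ is large.

\subsection{The MuPAL-$\alpha$ aircraft}
The example of \cite[Section~V]{SA18} has four aircraft, each with six states and two regulated outputs, the sideways velocity and the roll angle. The pairs in (A.4) and (A.5) are observable. The zeros are $-50.54$ and a double zero $\lambda\approx11.11$. Both inputs pass through the same first-order delay approximation, so the whole transfer matrix vanishes at $\lambda$. With $P=C_e(\lambda I-A)^{-1}$, it follows that
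\[
\Psi=\{\ex^{-\lambda t}(P^\top c,\,c):c\in\real^2\},\qquad\cR=\{z:Pz>0\}.
\]
Thus $\lambda$ is obstructing for every choice of signs, and the conditions of Theorem~\ref{thmsemi} fail. By Theorem~\ref{thmmax}, overshoot can be avoided from nonzero initial errors exactly when each component of $Pz_i(0)$ has the sign of the corresponding component of $e_i(0)$. For the matrices as given in \cite{SA18}, the rows of $P$ are positive multiples of approximately
\begin{gather*}
[\,1\quad0.490\quad0.879\quad{-5.600}\quad{-0.324}\quad0.716\,],\\
[\,0.000\quad0.067\quad1\quad0.018\quad{-0.032}\quad0.002\,].
\end{gather*}

Keep $w(0)$ at its value in \cite{SA18}, and let each $x_i(0)$ range over a cube centred at its value there. A linear form $a^\top z$ keeps its sign on the cube of half-width $r$ about $\bar z$ exactly when $r\sum_j|a_j|<|a^\top\bar z|$. Applying this to the rows of $C_e$ and $P$ gives critical half-widths of approximately
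\[
0.90,\qquad0.31,\qquad0.90,\qquad0.84
\]
for the four aircraft. Below the critical values, a reset controller avoids overshoot in all eight outputs, for any given compact set of initial estimates. If one of them is exceeded, no controller does. The simulations in \cite{SA18} use estimation errors of $1\%$, on states whose entries have modulus at most one.

\section{Conclusion}\label{secconc}
For right-invertible agents satisfying the standard regulation assumptions, obstructing zeros are the only barrier to nonovershooting cooperative regulation on all admissible compact sets. In their absence, any stabilising controller of the Su--Huang form achieves this once a fixed linear generator is added to each agent and suitably initialised. In their presence, and under observability, the recoverable cones give the exact limit, and one reset attains it.

The results assume exact models and unconstrained inputs. We have not bounded the order of the generators, and we have no exact condition for agents that are not right invertible.

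\section{Appendix}
\noindent\underline{Proof of Lemma~\ref{lemadj}}:
(i) Equations (\ref{adj}) say that $R(-\frac d{dt})^\top$ annihilates the column $(\varphi,\psi)$. The polynomial matrix $R(s)^\top$ has full column rank. Its Smith form gives a polynomial matrix $U$ and a nonzero polynomial $d$, whose roots are the invariant zeros, with $U(s)R(s)^\top=d(s)I$. Each component of $(\varphi,\psi)$ thus solves $d(-\frac d{dt})f=0$. All distributional solutions of this scalar equation are classical, and (i) follows.

(ii) If $\psi\equiv0$, then $B^\top\varphi=0$ and $\dot\varphi=-(A+BF)^\top\varphi$ for every $F$. Take $A+BF$ Hurwitz. Polynomial boundedness then forces $\varphi\equiv0$. Next, $\Psi^+\cup\{0\}$ is a closed cone in a finite-dimensional space. The inequalities defining $\cR$ need only be checked on the compact set of its unit vectors, so $\cR$ is open.

(iii) By (\ref{nom}) and (\ref{adj}), $\frac d{dt}(\varphi^\top z)=-\psi^\top e$. Integration gives (\ref{moment}), since $\varphi^\top z\to0$. On $\Psi^+$ we have $\psi\ge0$ and $\psi\not\equiv0$, so the integral is positive when $e>0$.

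(iv) If (\ref{obs}) holds with $\lambda\ge0$, then $\ex^{-\lambda t}(\varphi_0,\psi_0)\in\Psi^+$. For the converse we use a Perron--Frobenius argument. The linear map
\[
(\mathcal Jf)(t)=\int_0^\infty\ex^{-s}f(t+s)\,ds
\]
takes $\Psi$ into itself and is the inverse of $1-\frac d{dt}$ there. It preserves $\Psi^+$. The functional $\sigma(\varphi,\psi)=\int_0^1\one^\top\psi\,dt$ is positive on $\Psi^+$, by (ii) and analyticity. If $\Psi^+$ is nonempty, then $\{f\in\Psi^+:\sigma(f)=1\}$ is nonempty, compact and convex. Brouwer's theorem, applied to $f\mapsto\mathcal Jf/\sigma(\mathcal Jf)$, gives $f\in\Psi^+$ and $\theta>0$ with $\mathcal Jf=\theta f$. Then $f(t)=\ex^{-\lambda t}f(0)$ with $\lambda=1/\theta-1$. Polynomial boundedness gives $\lambda\ge0$, and substitution in (\ref{adj}) gives (\ref{obs}). \hfill$\blacksquare$

\medskip
\noindent\underline{Proof of Lemma~\ref{lemann}}:
The substitution $f(t)=\ex^{-\alpha t}\tilde f(\ex^{-\alpha t})$ identifies $X^k$ isometrically with $C([0,1];\real^k)$, and $\cP$ with the polynomials. By the Weierstrass theorem, $\cP_0$ is dense in $\{\nu\in X^m:\nu(0)=0\}$. Hence $\Lambda(\cT\nu)=0$ for all such $\nu$. By the Riesz representation theorem,
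\[
\Lambda(f)=a^\top f(0)+\int_{(0,\infty)}f(t)^\top\psi(dt)+b^\top f_\infty ,
\]
where $\psi(dt)=\ex^{\alpha t}\mu(dt)$ for a finite vector measure $\mu$. Define
\[
\varphi(s)=\int_{(s,\infty)}\ex^{A_F^\top(t-s)}C_F^\top\,\psi(dt).
\]
Since $A_F+\alpha I$ is Hurwitz, $\ex^{-\alpha s}|\varphi(s)|$ is at most a constant times the variation of $\mu$ on $(s,\infty)$, so it tends to zero. As distributions on $(0,\infty)$,
\begin{equation}\label{adjF}
\dot\varphi=-A_F^\top\varphi-C_F^\top\psi .
\end{equation}

Let $\nu$ be smooth with compact support in $(0,\infty)$. Then $(\cT\nu)(0)=0$ and $(\cT\nu)_\infty=0$, and Fubini's theorem gives
\[
0=\Lambda(\cT\nu)=\int_0^\infty\nu^\top B^\top\varphi\,ds+\int_{(0,\infty)}\nu^\top D^\top\psi(dt).
\]
So $B^\top\varphi+D^\top\psi=0$. The terms containing $F$ then cancel in (\ref{adjF}), and $(\varphi,\psi)$ solves (\ref{adj}) in the sense of distributions.

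By Lemma~\ref{lemadj}(i), $(\varphi,\psi)$ is a sum of terms $c\,t^k\ex^{-\lambda t}$ with $\lambda$ an invariant zero. As $\ex^{-\alpha t}\psi$ is integrable and $\ex^{-\alpha t}\varphi\to0$, every $\lambda$ that occurs has $\re\lambda>-\alpha$. Since $\alpha$ is a slow rate, $\re\lambda\ge0$. Thus $(\varphi,\psi)\in\Psi$.

It remains to show that $b=0$. For $\nu\in X^m$ with $\nu(0)=0$, equations (\ref{moment}) and (\ref{limit}) now give $0=\Lambda(\cT\nu)=b^\top T(-\alpha)\nu_\infty$. The vector $\nu_\infty$ is arbitrary. The matrix $T(-\alpha)$ has full row rank, because $-\alpha$ is neither an invariant zero nor an eigenvalue of $A_F$. Hence $b=0$. \hfill$\blacksquare$

\medskip
\noindent\underline{Proof of Lemma~\ref{lempos}}:
Put $\tilde g=g+\cT(\nu_0\ex^{-\alpha t})$. Then $\tilde g(0)>0$, and (\ref{moment}) gives $\int_0^\infty\psi^\top\tilde g\,dt=\int_0^\infty\psi^\top g\,dt$ on $\Psi$. The set
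\[
\mathcal U=\{f\in X^\rho:\ f\ge c\,\ex^{-\alpha t}\one\text{ for some }c>0\}
\]
is a nonempty open convex cone. We must show that it meets $\tilde g+\cT\cP_0$.

Suppose not. The Hahn--Banach theorem then gives a nonzero bounded functional $\Lambda$ that is nonnegative on $\mathcal U$, vanishes on $\cT\cP_0$, and has $\Lambda(\tilde g)\le0$. By Lemma~\ref{lemann}, it has the form (\ref{funct}). By continuity it is nonnegative on all nonnegative functions, so $a\ge0$ and $\psi\ge0$.

If $\psi\not\equiv0$, then $(\varphi,\psi)\in\Psi^+$ and $\Lambda(\tilde g)\ge\int_0^\infty\psi^\top g\,dt>0$. If $\psi\equiv0$, then $a\ne0$ and $\Lambda(\tilde g)=a^\top\tilde g(0)>0$. Both cases contradict $\Lambda(\tilde g)\le0$. \hfill$\blacksquare$

\medskip
\noindent\underline{Proof of Lemma~\ref{lemfast}}:
Let $k\ge\alpha+1$. For each observable pair, Heymann's reduction to one output and Ackermann's formula give a gain, polynomial in $k$, that places all eigenvalues at $-k$. If $l<N$, let $\mu>0$ be the least real part of an eigenvalue of $\cL_{33}$, and take $\gamma=(k+\|S\|)/\mu$. By (\ref{blocks}), all eigenvalues of $A_\varepsilon$ have real part at most $-k$. Also $\|A_\varepsilon\|$ grows at most polynomially in $k$.

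Let $n$ be the order of $A_\varepsilon$. The Schur form gives, in the spectral norm, the bound \cite{VL77}
\[
\|\ex^{A_\varepsilon t}\|_2\le\ex^{-kt}\sum_{j=0}^{n-1}\frac{(2\|A_\varepsilon\|_2\,t)^j}{j!}.
\]
Hence there are $c$ and $r$, independent of $k$, such that $\|\ex^{A_\varepsilon t}\|\le ck^r\ex^{-(k-1)t}$ for all $t\ge0$. For $t\ge\tau$ we obtain $\ex^{\alpha t}\|\ex^{A_\varepsilon t}\|\le ck^r\ex^{-(k-1-\alpha)\tau}$, which is below $\delta$ for large $k$. \hfill$\blacksquare$

\end{document}
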